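\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\T}{\mathbf T}
\newcommand{\I}{\mathbf I}
\newcommand{\e}{\mathbf e}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tp}{\mathrm T}
\newcommand{\fro}{\mathrm F}
\DeclareMathOperator{\rank}{rank}

\title{A convergence criterion for the unrelaxed Gauss--Seidel algorithm with free pairing on nonsingular linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unrelaxed Gauss--Seidel algorithm with free pairing, in which each step solves one equation of a real linear system exactly for any one of its unknowns. For a nonsingular matrix that does not split into independent blocks, we prove that some periodic order of steps converges exponentially for all right-hand sides and initial guesses if and only if the matrix is not a row and column scaling of a $\{0,\pm1\}$ matrix with determinant other than $\pm1$. If a step may change three unknowns, then {\it every} consistent system has a convergent order, and two unknowns are not enough. These orders depend on the matrix, and we do not bound their length. We also give an explicit randomized algorithm that uses only unrelaxed steps, with a mean square rate, for full column rank matrices that have at least three columns, have no zero entries, and are not scalings of $\pm1$ matrices. In contrast, mean square convergence under independent sampling requires a vanishing step size on large Gaussian matrices.
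\end{abstract}

\section{Introduction}

One of the oldest iterative algorithms for a linear system of equations
\begin{equation}\label{lin}
\A\mb x=\mb b,\quad \A\in\R^{m\times n},\quad \mb b\in\R^m,
\end{equation}
is the Gauss--Seidel algorithm, which for $m=n$ solves the $i$th equation for the $i$th unknown, for each $i$ in turn. It converges for symmetric positive definite and for generalized diagonally dominant matrices, as do its randomized versions; see, for example, \cite{varga,ll,fs}. For other matrices it often diverges. Razaviyayn, Hong, Reyhanian and Luo \cite{rhrl} asked whether this can be repaired by letting any equation update any unknown. Their doubly stochastic Gauss--Seidel (DSGS) algorithm combines this free pairing with a step size, and it converges for full column rank consistent systems when the step size lies in $(0,2/n)$. Du and Sun \cite{ds} replaced the sampled entry by a submatrix in their doubly stochastic block Gauss--Seidel (DSBGS) algorithm; see also \cite{ds2}. An example with two unknowns in \cite{rhrl} shows that the step size cannot always be dropped. This leaves two questions. Which systems need a step size? And how large must the blocks be before no system needs one?

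In this paper, we answer the first question for all nonsingular systems, and the second for blocks consisting of one row. The only obstruction turns out to be arithmetic. If $\A$ has entries $0,\pm1$, then integer data produce integer iterates, and these cannot approach a solution that is not an integer vector. Up to scaling, every nonsingular system that escapes this obstruction can be solved by exact Gauss--Seidel steps in a suitable order. We are not aware of an earlier criterion of this kind. For general finite sets of matrices, it is undecidable whether some product is zero or has spectral radius less than one \cite{paterson,tb}.

{\it Main contributions}. We give a necessary and sufficient condition for a nonsingular matrix to have a convergent order (see Theorem \ref{criterion}). It follows from an exponential convergence result for consistent systems of any shape and rank whose matrix is connected and is not a scaled $\{0,\pm1\}$ matrix (see Theorem \ref{generic}), and from a finite termination result for $\{0,\pm1\}$ matrices of determinant $\pm1$ (see Theorem \ref{unimod}). We prove that the DSBGS update with step size one and submatrices of size at most $1\times3$ solves every consistent system in a suitable order, and that $1\times2$ does not suffice (see Theorem \ref{three}). These are existence results. Finally, we bound the step size that any independent sampling rule can tolerate on a nonsingular matrix (see Theorem \ref{iid}), and we give an explicit randomized algorithm without a step size for a class of dense matrices (see Theorem \ref{rate}).

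{\it Organization of this paper}. The remainder of this section fixes the notation. Section 2 presents the algorithm and determines when it converges. Section 3 treats randomized choices of the steps. Section 4 contains concluding remarks.

{\it Notation}. We write $[n]=\{1,\ldots,n\}$. The entries, rows, columns and submatrices of $\A$ are $a_{ij}$, $\A_{i,:}$, $\A_{:,j}$ and $\A_{\cI,\cJ}$. Its Frobenius norm, pseudoinverse and smallest singular value are $\|\A\|_\fro$, $\A^\dag$ and $\sigma_{\min}(\A)$. The identity matrix is $\I$, and $\mb 1$ is the vector of ones. A {\it scaling} of $\A$ is a matrix $\mb D_1\A\mb D_2$ with $\mb D_1,\mb D_2$ diagonal and nonsingular. A {\it sign matrix} has entries in $\{0,\pm1\}$, and a {\it scaled sign matrix} is a scaling of a sign matrix. The {\it graph} of $\A$ is the bipartite graph that joins row $i$ to column $j$ when $a_{ij}\ne0$. We call $\A$ {\it connected} if its graph is connected. The components of the graph give independent subsystems of (\ref{lin}), and their coefficient matrices are the {\it components} of $\A$.

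\section{An unrelaxed Gauss--Seidel algorithm with free pairing}

A {\it step} is a pair $(i,\cJ)$ with $\A_{i,\cJ}\neq\mb 0$, and its {\it width} is $|\cJ|$. We write $(i,j)$ for $(i,\{j\})$. An {\it order} is a finite list of steps, with repetitions allowed. We consider the following algorithm, whose update is that of DSBGS \cite{ds} with one row and step size one.

\begin{center}
\begin{tabular*}{132mm}{l}
\toprule {\bf Algorithm 1:} Unrelaxed Gauss--Seidel with free pairing\\
\hline
\qquad Fix an order. Initialize $\mb x^0\in\R^n$\\
\qquad {\bf for} $k=1,2,\ldots,$ {\bf do}\\
\qquad\qquad Take the next step $(i,\cJ)$ of the order, cyclically\\
\qquad\qquad Set $\displaystyle\mb x^k=\mb x^{k-1}-\frac{\A_{i,:}\mb x^{k-1}-b_i}{\|\A_{i,\cJ}\|_2^2}\,\I_{:,\cJ}(\A_{i,\cJ})^\tp$\\
\bottomrule
\end{tabular*}
\end{center}

Each step satisfies equation $i$ exactly. Two familiar algorithms are special cases:
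\begin{itemize}
\item the classical Gauss--Seidel algorithm, with the order $(1,1),\ldots,(n,n)$;
\item the cyclic Kaczmarz algorithm, with the order $(1,[n]),\ldots,(m,[n])$.
\end{itemize}
An order is {\it convergent} if, for every $\mb b$ in the range of $\A$ and every $\mb x^0$, the iterates converge exponentially to a solution. Convergent orders for the components of $\A$ can be concatenated. {\it Except in \S2.3, all steps have width one.}

Fix a solution $\mb x_\star$, and write $\e=\mb x-\mb x_\star$ for the error and $\mb r=\A\e$ for the residual. Step $(i,j)$ subtracts $r_i/a_{ij}$ from $e_j$, so it multiplies the error by
$$\T_{ij}=\I-\I_{:,j}\A_{i,:}/a_{ij}.$$
A {\it product} means a finite, possibly empty, product of these matrices. Let $\cM(\A)$ be the closure of the set of products. It is closed under multiplication. Scaling $\A$ replaces every $\T_{ij}$ by $\mb D_2^{-1}\T_{ij}\mb D_2$, and therefore does not affect the convergence of an order.

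The {\it gain} of a cycle $i_1,j_1,\ldots,i_k,j_k$ in the graph of $\A$ is
\begin{equation}\label{gain}
\gamma=\prod_{l=1}^k\left(-\frac{a_{i_lj_{l-1}}}{a_{i_lj_l}}\right),\qquad j_0=j_k.
\end{equation}
It is unchanged by scaling and is inverted when the cycle is reversed. Scaling the entries of a spanning forest to one shows that $\A$ is a scaled sign matrix if and only if all gains are $\pm1$. This is the classical cycle test for diagonal equivalence \cite{ss}.

\subsection{The exponential convergence for matrices that are not scaled sign matrices}

In this subsection we show that one cycle with gain other than $\pm1$ can replace the step size. A residual sent around that cycle shrinks, and the shrunken residual then produces a small update elsewhere. We begin with three elementary lemmas.

\begin{lemma}\label{lift}
Let $\B=\A_{\cI,\cJ}$ be square and nonsingular. Represent $\e$ by $(\mb z,\mb y)$, where $\mb z=\B^{-1}\A_{\cI,:}\e$ and $\mb y$ consists of the entries of $\e$ outside $\cJ$. For every $\T\in\cM(\B)$, the map $(\mb z,\mb y)\mapsto(\T\mb z,\mb y)$ belongs to $\cM(\A)$. If $\mb 0\in\cM(\B)$ and $|\cI|=\rank(\A)$, then $\A$ has a convergent order.
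\end{lemma}

\begin{proof}
We have $\mb r_\cI=\B\mb z$, and $\mb z-\e_\cJ$ depends only on $\mb y$. So a step inside $\B$ fixes $\mb y$ and acts on $\mb z$ as the same step of $\B$. The first claim follows by taking products and limits. For the second, repeat a product for $\B$ of norm less than one. Then $\mb z\to\mb 0$ exponentially while $\mb y$ stays fixed. The limit satisfies the equations in $\cI$, and these imply the others.
\end{proof}

\begin{lemma}\label{irr}
Let $\A$ be connected and of full column rank. For all nonzero $\mb v,\mb w\in\R^n$ and every nonzero $\mb Z\in\R^{n\times n}$, there are products $\T,\T'$ with $\mb w^\tp\T'\mb Z\T\mb v\ne0$.
\end{lemma}

\begin{proof}
The span of the vectors $\T\mb v$ is invariant under all steps. If it contains a vector $\e$ with $r_i\neq0$, then it contains $\e-\T_{ij}\e$, and hence $\I_{:,j}$, for every column $j$ adjacent to row $i$. In turn, $\I_{:,j}$ has a nonzero residual in every row adjacent to $j$. Since $\A\mb v\ne\mb 0$ and $\A$ is connected, the span is $\R^n$. Thus $\mb Z\T\mb v\ne\mb 0$ for some $\T$, and we apply the same argument to this vector.
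\end{proof}

\begin{lemma}\label{border}
Let $\A$ be connected. Every connected nonsingular $k\times k$ submatrix with $1\le k<\rank(\A)$ lies in a connected nonsingular $(k+1)\times(k+1)$ submatrix.
\end{lemma}

\begin{proof}
Let $\mb S=(s_{ij})\ne\mb 0$ be the Schur complement of the submatrix. Call an outside row or column {\it near} if it is adjacent to the submatrix in the graph. Then $s_{ij}=a_{ij}$ unless both $i$ and $j$ are near. If $s_{ij}\ne0$ and at least one of $i,j$ is near, then adding row $i$ and column $j$ gives a connected nonsingular submatrix. Otherwise, the submatrix and the near rows and columns form a component of the graph. Then all outside rows and columns are near, and $\mb S=\mb 0$, a contradiction.
\end{proof}

We call a connected nonsingular matrix $\B$ a {\it damper} if it has the following two properties, both of which are invariant under scaling.
\begin{itemize}
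\item[(D1)] There are $\mb Z\ne\mb 0$ and $0<\lambda<1$ such that $\lambda^p\mb Z\in\cM(\B)$ for all integers $p\ge1$.
\item[(D2)] Whenever $(\B^{-1})_{ji}\ne0$, the entry $(\B\T)_{ij}$, for $\T\in\cM(\B)$, takes arbitrarily small nonzero values with the sign of $(\B^{-1})_{ji}$.
\end{itemize}
Property (D1) gives $\mb 0\in\cM(\B)$. Property (D2) says that a unit error in unknown $j$ can be turned into a small residual of a prescribed sign in equation $i$. The next two lemmas produce a damper and enlarge it.

\begin{lemma}\label{seed}
If $\A$ is not a scaled sign matrix, then some submatrix of $\A$ is a damper.
\end{lemma}

\begin{proof}
Take a shortest cycle with $|\gamma|\ne1$, oriented so that $|\gamma|<1$. It has no chord, because a chord would split it into two shorter cycles with $|\gamma_1\gamma_2|=|\gamma|$. After scaling and renumbering, its $k\times k$ submatrix $\B$ has the residuals
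$$r_1=e_1-\gamma e_k,\qquad r_l=e_l-e_{l-1}\quad(2\le l\le k).$$
Its determinant is $1-\gamma\ne0$. The sweep $(1,1),\ldots,(k,k)$, repeated $p$ times, maps $\e$ to $\gamma^pe_k\mb 1$. This gives (D1) with $\lambda=\gamma^2$.

Now start from $\I_{:,j}$. Apply $(j+1,j+1),\ldots,(k,k)$, then $p$ sweeps, and then $(1,1),\ldots,(i-1,i-1)$. The result has $r_i=\gamma^p(1-\gamma)$. If $\gamma<0$, both signs occur. If $\gamma>0$, these values are positive, and so are all entries of $\B^{-1}$, which equal $1/(1-\gamma)$ or $\gamma/(1-\gamma)$. This gives (D2).
\end{proof}

\begin{lemma}\label{grow}
If $\B\in\R^{k\times k}$ is a damper and
$\mb C=\begin{bmatrix}\B&\mb u\\ \mb v^\tp&a\end{bmatrix}$
is connected and nonsingular, then $\mb C$ is a damper.
\end{lemma}

\begin{proof}
Put $\ell=k+1$, $\xi=\mb v^\tp\B^{-1}\mb u$ and $s=a-\xi\ne0$. Then
\begin{equation}\label{inv}
\mb C^{-1}=\begin{bmatrix}\B^{-1}&\mb 0\\ \mb 0&0\end{bmatrix}+\frac{\mb g\mb h^\tp}{s},\qquad
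\mb g=\begin{bmatrix}-\B^{-1}\mb u\\1\end{bmatrix},\quad
\mb h=\begin{bmatrix}-\B^{-\tp}\mb v\\1\end{bmatrix}.
\end{equation}
The coordinates of Lemma \ref{lift} are $y=e_\ell$ and $\mb z=\e_{[k]}+y\B^{-1}\mb u$, and the residual is $(\B\mb z,\mb v^\tp\mb z+sy)$. We may apply any element of $\cM(\B)$ to $\mb z$. In particular, the reset $\mb R:(\mb z,y)\mapsto(\mb 0,y)$ lies in $\cM(\mb C)$. For $i,j\le k$, the remaining steps act as follows whenever they are defined:
\begin{align*}
(\ell,j):&\quad(\mb 0,y)\mapsto(-sy\,\I_{:,j}/v_j,\ y),\\
(i,\ell)\text{ followed by }\mb R:&\quad(\mb z,y)\mapsto(\mb 0,\ y-(\B\mb z)_i/u_i),\\
(\ell,\ell)\text{ followed by }\mb R:&\quad(\mb z,y)\mapsto(\mb 0,\ (\xi y-\mb v^\tp\mb z)/a).
\end{align*}
Combining them with (D2) for $\B$ gives two operations in $\cM(\mb C)$.
\begin{itemize}
\item[(a)] If $j\le k$ and $g_j\ne0$, we can map $(c\,\I_{:,j},y)$ to $(\mb 0,y+\delta cg_j)$, with $\delta>0$ arbitrarily small. To do so, choose $i$ such that $(\B^{-1})_{ji}u_i$ has the sign of $-g_j$. Apply a matrix $\T$ from (D2), then $(i,\ell)$, then $\mb R$.
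\item[(b)] If $i\le k$ and $h_i\ne0$, we can map $(\mb 0,y)$ to a vector with $r_i=\delta' syh_i$, for some $\delta'>0$. To do so, choose $j$ such that $v_j(\B^{-1})_{ji}$ has the sign of $-h_i$. Apply $(\ell,j)$, then a matrix $\T$ from (D2).
\end{itemize}

To prove (D1), it suffices to map $(\mb 0,1)$ to $(\mb 0,\lambda)$ with $0<|\lambda|<1$, since then $\lambda^{2p}\mb R\in\cM(\mb C)$ for all $p\ge1$. There are four cases.
\begin{itemize}
\item If $s\xi>0$, then $(\ell,\ell)$ followed by $\mb R$ gives $\lambda=\xi/(s+\xi)$.
\item If $s\xi<0$, then $sv_jg_j>0$ for some $j\le k$, because $\xi=-\sum_{j\le k}v_jg_j$. The step $(\ell,j)$ followed by (a) gives $\lambda=1-\delta sg_j/v_j$, and we take $\delta$ small.
\item If $\xi=0$ and $\mb v\ne\mb 0$, then a step $(\ell,j)$ produces $\mb z\neq\mb 0$. By Lemma \ref{irr} and (D1) for $\B$, we can then make $\mb v^\tp\mb z$ nonzero and arbitrarily small. Now $(\ell,\ell)$ followed by $\mb R$ gives $\lambda=-\mb v^\tp\mb z/a$.
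\item If $\mb v=\mb 0$, then some $u_i\ne0$ because $\mb C$ is connected. The step $(\ell,\ell)$ maps $(\mb 0,1)$ to $(-\B^{-1}\mb u,0)$. As in the previous case, we can make $(\B\mb z)_i$ nonzero and arbitrarily small. Now $(i,\ell)$ followed by $\mb R$ gives $\lambda=-(\B\mb z)_i/u_i$.
\end{itemize}

To prove (D2), let $(\mb C^{-1})_{ji}\ne0$. At least one of the two terms in (\ref{inv}) has the same sign in position $(j,i)$. If the first term does, we use (D2) for $\B$. Otherwise $g_jh_i/s$ has this sign. We map the $j$th unit vector to $(\mb 0,\delta g_j)$ with $\delta>0$, using (a) if $j\le k$ and $\mb R$ if $j=\ell$. Next we apply $\lambda^{2p}\mb R$. Finally we apply (b) if $i\le k$, and we set $\delta'=1$ if $i=\ell$. The result has $r_i=\delta\delta'\lambda^{2p}sg_jh_i$, which has the required sign and tends to zero as $p\to\infty$.
\end{proof}

In Theorem \ref{generic}, the matrix may be {\it rectangular or rank deficient}.

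\begin{theorem}\label{generic}
If $\A\in\R^{m\times n}$ is connected and is not a scaled sign matrix, then $\A$ has a convergent order.
\end{theorem}

\begin{proof}
Lemma \ref{seed} gives a submatrix that is a damper. By Lemmas \ref{border} and \ref{grow}, it can be enlarged to a damper $\B$ of size $\rank(\A)$. Since $\mb 0\in\cM(\B)$, Lemma \ref{lift} applies.
\end{proof}

\subsection{The finite termination for sign matrices of determinant $\pm1$}

In this subsection all products are integer matrices, so small updates are no longer available. We replace them by division with remainder, carried out on a cycle of gain $1$. The following lemma finds a suitable cycle. Arguments with signed cycles of this kind are familiar from the theory of balanced and sign-nonsingular matrices \cite{ccv,bs}.

\begin{lemma}\label{pendant}
Let $\A$ be a square sign matrix with $\det\A=\pm1$. Suppose that it has a cycle of gain $1$, and let $\cI$ and $\cJ$ be the rows and columns of a shortest one. Then this cycle has no chord, some column has exactly one nonzero in the rows $\cI$, and some row has exactly one nonzero in the columns $\cJ$.
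\end{lemma}

\begin{proof}
By (\ref{gain}), the gain of a cycle with $k$ rows is $(-1)^k$ times the product of its entries. A chord would split our cycle into two shorter cycles with $k+1$ rows in total. Their gains would have product $-1$, so one of them would have gain $1$. Hence there is no chord.

The gain of any cycle also equals $(-1)^\nu$, where $\nu$ counts the columns whose two entries on the cycle are equal. We can therefore change the signs of rows so that every column in $\cJ$ has the entries $1$ and $-1$ in the rows $\cI$. The row vector $\boldsymbol\tau=\sum_{i\in\cI}\A_{i,:}$ then vanishes on $\cJ$. Its entries have greatest common divisor one, because $\A^{-1}$ is an integer matrix and $\boldsymbol\tau\A^{-1}$ is the indicator vector of $\cI$.

Suppose that no column has exactly one nonzero in $\cI$. Choose $c$ with $\tau_c$ odd. The set $\mathcal N\subseteq\cI$ of rows adjacent to $c$ has at least three elements. If column $c$ had opposite entries in two rows of $\mathcal N$ that are consecutive around the cycle, then $c$ and the arc between these rows would form a shorter cycle of gain $1$. So $|\tau_c|=|\mathcal N|\ge3$, and there must be another column $c'$ with $\tau_{c'}\neq0$. This column has at least two nonzeros in $\cI$, and their sum is nonzero, so two of them are equal. Let $\mathcal N'$ consist of these two rows.

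A cycle is $2$-connected. By Menger's theorem, ours contains two disjoint paths from $\mathcal N$ to $\mathcal N'$, each meeting $\mathcal N$ exactly once; a path may be a single row. Together with $c$ and $c'$ they form a cycle with $\nu=2$ that misses a row of $\mathcal N$. This is a shorter cycle of gain $1$, a contradiction. The claim about rows follows by transposition.
\end{proof}

\begin{lemma}\label{kill}
Let $\A\in\R^{m\times n}$ be a connected sign matrix with an integer left inverse. Suppose that it has a chordless cycle of gain $1$ with rows $\cI$ and columns $\cJ$, a column $c$ with exactly one nonzero in $\cI$, and a row $q$ with exactly one nonzero in $\cJ$. Then every $\e^0\in\Z^n$ is mapped to zero by some product.
\end{lemma}

\begin{proof}
After renumbering and changing signs, we may assume that $\cI=\cJ=[k]$ and
$$r_l=e_l-e_{l+1}+(\text{terms outside }\cJ),\qquad l\in[k],$$
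where indices on the cycle are taken modulo $k$. By choosing where and in which direction the numbering starts, we may also assume that $a_{q1}=1$ and that column $c$ meets $\cI$ in a row $l_0\ne1$.

Let $\mb u$ be the indicator vector of $\cJ$, and let $\tau=r_1+\cdots+r_k$. This linear function of $\e$ does not involve $\e_\cJ$, and its coefficient of $e_c$ is $\pm1$. The step $(l,l+1)$ adds $r_l$ to $e_{l+1}$, and so moves the residual of row $l$ onto row $l+1$. The step $(l,l)$ subtracts $r_l$ from $e_l$, and so moves it onto row $l-1$. If only one of $r_1,\ldots,r_k$ is nonzero, then moving it once around the cycle adds $\tau\mb u$ or $-\tau\mb u$ to $\e$, according to the direction.

We use induction on $n$. If $n=k+1$, then $\tau=\pm e_c$. Move all residuals of the cycle onto row $l_0$ and apply $(l_0,c)$. This gives $e_c=0$. The steps
\begin{equation}\label{clear}
(q,1),\ (1,2),\ \ldots,\ (k-1,k)
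\end{equation}
then set $e_1,\ldots,e_k$ to zero in turn.

Now let $n>k+1$ and $\e^0\ne\mb 0$. Let $\mathcal R\subseteq\Z^n$ be the set of images of $\e^0$ under products. By Lemma \ref{irr}, $\tau$ does not vanish on $\mathcal R$. Let $t$ be the smallest nonzero value of $|\tau|$ on $\mathcal R$. All congruences below are modulo $t$. Call $\e$ {\it movable} if $\e+zt\mb u\in\mathcal R$ for all $z\in\Z$. We record two facts.
\begin{itemize}
\item[(i)] A vector in $\mathcal R$ with $|\tau|=t$ and only one nonzero residual on the cycle is movable. Such vectors exist, since moving residuals along the cycle preserves $\tau$.
\item[(ii)] A step $(i,j)$ with $\A_{i,:}\mb u=0$ fixes $\mb u$, and so maps movable vectors to movable vectors.
\end{itemize}

{\it Claim 1: every movable vector has $r_q\equiv r_1\equiv\cdots\equiv r_k\equiv0$.} Starting from $\e+zt\mb u$, apply $(q,1)$, move the residuals of rows $2,\ldots,k$ onto row $l_0$ using columns $3,\ldots,k$, and apply $(l_0,c)$. The resulting vector has $\tau=r_1-r_q-zt$, where $r_1,r_q$ are the residuals of $\e$. Since $z$ is arbitrary, the minimality of $t$ forces $r_1\equiv r_q$. By (ii), this congruence also holds after the step $(1,2)$, which makes $r_1=0$ and preserves $r_q$. Hence $r_q\equiv r_1\equiv0$ for all movable vectors. The step $(l+1,l+1)$ preserves movability and adds $r_{l+1}$ to $r_l$, so the claim follows by induction on $l$.

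{\it Claim 2: every movable vector with $|\tau|=t$ has $r_i\equiv0$ for all $i$.} We use induction on the distance from row $i$ to $\cI$. Claim 1 covers $i\in\cI$, so let $i\notin\cI$.

Suppose first that $a_{ij}\ne0$ for some $j\in\cJ$. Apply $(i,j)$ and then the $k-1$ steps $(j,j+1),\ldots,(j+k-2,j+k-1)$. These steps preserve $\tau$, so the result $\e+\mb d$ is movable by (i). The vector $\mb d$ is supported on $\cJ$, and $d_j=\pm r_i$. Claim 1, applied to $\e$ and $\e+\mb d$, gives $d_1\equiv0$ from row $q$ and $d_l\equiv d_{l+1}$ from the rows of the cycle. Hence $r_i\equiv0$.

Otherwise $\A_{i,:}\mb u=0$. Let $i,j,i'$ be the beginning of a shortest path to $\cI$. The step $(i,j)$ preserves movability and changes $r_{i'}$ by $\pm r_i$. If $i'\in\cI$, Claim 1 applies to $r_{i'}$ before and after this step. If $i'\notin\cI$, then $j$ is not adjacent to $\cI$, so $\tau$ is unchanged and the induction hypothesis applies before and after the step. In both cases $r_i\equiv0$, which proves Claim 2.

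Since $\A$ has an integer left inverse, we now have a movable vector $\e\in t\Z^n$. Choose a column $j_*\notin\cJ\cup\{c\}$ at maximal distance from $\cJ$, and a shortest path $j_0,i_1,j_1,\ldots,i_d,j_d=j_*$ from $\cJ$ to it. We may take $j_0$ to be the largest index in $\cJ$ adjacent to $i_1$. The first $j_0-1$ steps of (\ref{clear}) map $\mb u$ to the indicator vector of $\{j_0,\ldots,k\}$, which has $r_{i_1}=\pm1$. Continue with $(i_1,j_1),\ldots,(i_d,j_d)$. Because the path is shortest, each of these steps sets its unknown to $\pm1$. We have thus found a product $\T$ with $(\T\mb u)_{j_*}=\pm1$. Since $\T\e\in t\Z^n$, entry $j_*$ of $\T(\e+zt\mb u)\in\mathcal R$ is zero for some integer $z$.

Finally, delete column $j_*$ and all rows that become zero. Column $c$ is at distance two from $\cJ$, so no column is farther from $\cJ$ than $j_*$, and the smaller matrix is still connected. It retains the cycle, the column $c$, the row $q$, and an integer left inverse. On vectors whose entry $j_*$ is zero, its steps agree with those of $\A$. The induction hypothesis completes the proof.
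\end{proof}

In Theorem \ref{unimod}, we settle the case of {\it nonsingular sign matrices}.

\begin{theorem}\label{unimod}
Let $\A$ be a nonsingular sign matrix. If $|\det\A|=1$, then one finite list of steps solves $\A\mb x=\mb b$ exactly for all $\mb b$ and $\mb x^0$. If $|\det\A|\ge2$, then there are $\mb b$ and $\mb x^0$ for which no sequence of steps converges to the solution.
\end{theorem}

\begin{proof}
If $|\det\A|\ge2$, then $\A^{-1}$ is not an integer matrix. Choose $\mb b\in\Z^n$ with $\A^{-1}\mb b\notin\Z^n$, and let $\mb x^0=\mb 0$. All iterates lie in $\Z^n$, so they stay away from the solution.

Let $|\det\A|=1$. By treating the components separately, we may assume that $\A$ is connected. Suppose first that every cycle has gain $-1$. Two nonzero terms in the expansion of $\det\A$ differ along disjoint cycles, and their ratio is the product of $-\gamma$ over these cycles. So all nonzero terms are equal, and there is exactly one. Permute it to the diagonal. The off-diagonal nonzeros then form no directed cycle, since that would give a second term. Hence $\A$ can be permuted to triangular form, and substitution is the required list.

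Otherwise Lemmas \ref{pendant} and \ref{kill} apply. Given a nonzero product $\T$, they provide a product $\T'$ that annihilates a nonzero column of $\T$. Then $\T'\T$ has fewer nonzero columns than $\T$. Starting from $\I$, we reach the zero product after at most $n$ repetitions.
\end{proof}

We can now state the criterion for {\it arbitrary nonsingular} linear systems.

\begin{theorem}\label{criterion}
A nonsingular matrix $\A\in\R^{n\times n}$ has a convergent order of steps of width one if and only if none of its components is a scaling of a sign matrix $\mb C$ with $|\det\mb C|\ge2$.
\end{theorem}

\begin{proof}
The components are square and nonsingular. Apply Theorem \ref{generic} or Theorem \ref{unimod} to each of them.
\end{proof}

\begin{remark}
The criterion can be tested with $O(n^3)$ exact arithmetic operations and comparisons: scale a spanning forest to ones, inspect the other entries, and compute determinants. For each $n$ there are only finitely many connected exceptions up to scaling. For $n=2$ the only one is $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. So the need for a step size observed in {\rm\cite{rhrl}} is confined, among nonsingular $2\times2$ matrices, to the scalings of this one.
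\end{remark}

\subsection{The exponential convergence for steps of width at most three}

In this subsection we show that very small blocks remove all exceptions, for {\it consistent systems of any shape and rank}.

\begin{theorem}\label{three}
Every nonzero $\A\in\R^{m\times n}$ has a convergent order of steps of width at most three. There is a nonsingular $5\times5$ system with an initial guess from which no sequence of steps of width at most two converges to the solution.
\end{theorem}

\begin{proof}
We discard zero rows and columns and assume that $\A$ is connected. If $\rank(\A)=1$, one step suffices. By Theorem \ref{generic}, it remains to treat scaled sign matrices of rank at least two.

If $\A_{i,\cJ}$ has no zero entries, the step $(i,\cJ)$ multiplies the error by
$$\sum_{j\in\cJ}w_j\T_{ij},\qquad w_j=a_{ij}^2/\|\A_{i,\cJ}\|_2^2>0.$$
We scale $\A$ to a sign matrix, keeping the weights $w_j$ of the original matrix. For a submatrix $\B$, we now let $\cM(\B)$ be generated by all steps of width at most three inside $\B$. Lemmas \ref{lift} and \ref{grow} hold with the same proofs. So it suffices to find a damper, or a nonsingular submatrix $\B$ of size $\rank(\A)$ with $\mb 0\in\cM(\B)$.

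Suppose that $\A$ has a zero entry. Take a shortest path between its row and its column. The first four vertices give, up to signs and permutations, the submatrix $\B=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. For some $0<w<1$, the step $(1,\{1,2\})$ acts as
$$\mb Q=w\T_{11}+(1-w)\T_{12}=\begin{bmatrix}1-w&-w\\w-1&w\end{bmatrix}.$$
We have $(\mb Q\T_{22})^p\mb Q=(1-w)^p\mb Q$, which gives (D1). Moreover,
$$(\B\T_{22}\mb Q)_{11}=1-w,\qquad(\B\mb Q)_{21}=w-1,\qquad(\B\mb Q)_{22}=w.$$
These numbers have the signs of the three nonzero entries $(\B^{-1})_{11}$, $(\B^{-1})_{12}$ and $(\B^{-1})_{22}$. Replacing $\mb Q$ by $(1-w)^p\mb Q$ gives (D2).

Now suppose that all entries are $\pm1$. Every nonsingular $2\times2$ submatrix equals $\B=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ up to signs. The step $\mb Q=w\T_{21}+(1-w)\T_{22}$ satisfies $\T_{12}\mb Q\T_{12}=(1-2w)\T_{12}$, so $\mb 0\in\cM(\B)$. This settles rank two.

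If the rank is larger, take a nonsingular $3\times3$ submatrix. Its rows represent three of the four classes of $\{\pm1\}^3$ modulo sign, and sign changes of columns permute these classes transitively. So we may assume that it is
$$\mb C=\begin{bmatrix}1&1&1\\1&-1&1\\1&1&-1\end{bmatrix}.$$
As in the proof of Lemma \ref{grow}, the leading $2\times2$ block provides the reset $\mb R\in\cM(\mb C)$. On vectors $(\mb 0,y)$, the step $(3,3)$ replaces $y$ by $-y$, while $(3,1)$ and $(3,2)$ preserve $y$. A wider step in row $3$ that gives weight $w$ to column $3$ therefore multiplies $y$ by $1-2w$. The steps $(3,\{1,3\})$ and $(3,\{1,2,3\})$ have different values of $w$, so one of them has $0<|1-2w|<1$. Thus $\pm(1-2w)^p\mb R\in\cM(\mb C)$ for all $p\ge1$. This gives (D1), and together with Lemma \ref{irr} it gives (D2).

For the second statement, take $\A=\mb 1\mb 1^\tp-2\I\in\R^{5\times5}$, $\mb b=6\cdot\mb 1$ and $\mb x^0=\mb 0$. The solution is $2\cdot\mb 1$. A step of width one or two changes unknowns by $\pm r_i$ or $\pm r_i/2$, and it changes every residual by $0$ or $\pm r_i$. By induction, $\A\mb x^k-\mb b\in6\Z^5$ and $\mb x^k\in3\Z^5$ for all $k$.
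\end{proof}

\section{Randomized choices of the steps}

In this section, we return to steps of width one. We first show that independent sampling cannot in general do without a step size. We then show that short dependent groups of steps can.

\subsection{Independent sampling}

Consider the update of DSGS with step size $\alpha>0$,
\begin{equation}\label{dsgs}
\mb x^k=\mb x^{k-1}-\alpha\frac{\A_{i,:}\mb x^{k-1}-b_i}{a_{ij}}\I_{:,j},
\end{equation}
where the pairs $(i,j)$ are drawn independently from an {\it arbitrary} fixed distribution $(\pi_{ij})$ on the nonzero entries. We use two determinant inequalities \cite[\S7.8]{hj}. If the symmetric part $\mb H$ of a real matrix $\mb M$ is positive definite, then $\det\mb M\ge\det\mb H$ (Ostrowski--Taussky). The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard). The next theorem is in the spirit of Kahan's determinant bound for the relaxation parameter; see \cite{varga}.

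\begin{theorem}\label{iid}
Let $\A\in\R^{n\times n}$ be nonsingular. If the iterates {\rm(\ref{dsgs})} satisfy $\E[\|\mb x^k-\A^{-1}\mb b\|_2^2]\to0$ for every $\mb x^0$, then
\begin{equation}\label{kahan}
\alpha^n|\det\A|<2^n\max_\phi\prod_{i=1}^n|a_{i\phi(i)}|,
\end{equation}
where $\phi$ ranges over the permutations of $[n]$.
\end{theorem}

\begin{proof}
Let $\mathcal L(\mb X)=\E[\T\mb X\T^\tp]$, where $\T=\I-\alpha\I_{:,j}\A_{i,:}/a_{ij}$. By assumption $\mathcal L^k\to0$ on symmetric matrices. So $\mb X=\sum_{k\ge0}\mathcal L^k(\I)$ converges, is positive definite, and satisfies $\mb X-\mathcal L(\mb X)=\I$. Define $\mb Y$, $\mb W$ and a diagonal matrix $\mb D$ by
$$\mb Y=\A\mb X\A^\tp,\qquad \mb W_{ji}=\frac{\pi_{ij}}{a_{ij}},\qquad \mb D_{jj}=\sum_i\frac{\pi_{ij}\mb Y_{ii}}{a_{ij}^2},$$
where terms with $a_{ij}=0$ are read as zero. The equation for $\mb X$ becomes
$$\mb W\A\mb X+(\mb W\A\mb X)^\tp=\alpha^{-1}\I+\alpha\mb D.$$
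Put $P=\sum_\phi\prod_i\pi_{i\phi(i)}/a_{i\phi(i)}^2$. Expanding $\prod_j\mb D_{jj}$ and keeping only the terms indexed by permutations gives $\det\mb D\ge P\prod_i\mb Y_{ii}$. The two determinant inequalities now yield
$$|\det\mb W|\,|\det\A|\det\mb X>(\alpha/2)^n\det\mb D\ge(\alpha/2)^nP(\det\A)^2\det\mb X.$$
On the other hand, $|\det\mb W|\le P\max_\phi\prod_i|a_{i\phi(i)}|$. Hence $P>0$, and (\ref{kahan}) follows.
\end{proof}

\begin{remark}\label{gauss}
For a standard Gaussian matrix, $|\det\A|^{1/n}$ is of order $\sqrt n$ and $\max|a_{ij}|=O(\sqrt{\log n})$ with probability tending to one. Every sampling distribution then needs $\alpha=O(\sqrt{\log n/n})$. The classical Gauss--Seidel algorithm also fails after every permutation of the rows and columns. Indeed, its iteration matrix $\T$ satisfies $\det(\I-\T)=\det\A/\prod_ia_{ii}$, so its convergence requires {\rm(\ref{kahan})} with $\alpha=1$. Nevertheless, a convergent order exists almost surely by Theorem {\rm\ref{criterion}}.
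\end{remark}

\subsection{A randomized algorithm without a step size}

Throughout this subsection, $\A$ has full column rank $n\ge3$, has no zero entries, and is not a scaled sign matrix. We permute it so that the leading $2\times2$ block $\B$ has gain
$$\gamma=\frac{a_{12}a_{21}}{a_{11}a_{22}},\qquad0<|\gamma|<1,$$
and so that either $\gamma<0$ or all $2\times2$ submatrices have positive gain.

To see that this is possible, note that some $2\times2$ gain differs from $\pm1$, since $(|a_{ij}|)$ does not have rank one. So we only need to exclude the case in which negative $2\times2$ gains occur and all of them equal $-1$. In that case the rows have at least two sign patterns up to an overall sign, and any two rows with different patterns are proportional in absolute value. Then $(|a_{ij}|)$ has rank one, a contradiction.

Call the pair of steps $(2,2),(1,1)$ a {\it turn}. Applied when $r_1=0$, it restores $r_1=0$ and multiplies $r_2$ by $\gamma$. The pair $(2,1),(1,2)$ does the same with the factor $1/\gamma$. For $p<0$, we let ``$p$ turns'' mean $|p|$ repetitions of the latter pair.

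Let $\mb S=(s_{ij})_{i,j\ge3}$ be the Schur complement of $\B$. It has full column rank. For each $s_{ij}\ne0$, choose $h=h_{ij}\in\{1,2\}$ and $p=p_{ij}\in\Z$ so that
$$t_{ij}:=\frac{(-1)^{h+1}\gamma^p\det\B}{a_{1,3-h}\,a_{ih}\,a_{2j}}\quad\text{satisfies}\quad\frac{\gamma^2}{n}<\omega_{ij}:=t_{ij}s_{ij}\le\frac1n.$$
Such a choice exists. The sign of $t_{ij}$ is controlled by the parity of $p$ if $\gamma<0$, and by $h$ if all gains are positive. Changing $p$ by even numbers then fixes the magnitude. Put $Z=\sum s_{ij}^2/\omega_{ij}$, summed over the nonzero entries of $\mb S$.

\begin{center}
\begin{tabular*}{132mm}{l}
\toprule {\bf Algorithm 2:} A randomized unrelaxed Gauss--Seidel algorithm\\
\hline
\qquad Let $N\ge0$ be an integer. Initialize $\mb x^0\in\R^n$ and apply $(1,1)$\\
\qquad {\bf for} $k=1,2,\ldots,$ {\bf do}\\
\qquad\qquad Pick $(i,j)$ with probability $\pi_{ij}=s_{ij}^2/(\omega_{ij}Z)$\\
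\qquad\qquad Apply $(i,h_{ij})$, then $(1,3-h_{ij})$, then $p_{ij}$ turns\\
\qquad\qquad Apply $(2,j)$, then $(1,1)$, then $N$ turns, to obtain $\mb x^k$\\
\bottomrule
\end{tabular*}
\end{center}

One iteration consists of $4+2|p_{ij}|+2N$ unrelaxed steps. Only the block $\B$ is inverted in setting up the algorithm.

\begin{theorem}\label{rate}
Let $\A$ be as above, and let $\A\mb x=\mb b$ be consistent. Put $a_{\max}=\max|a_{ij}|$, $\mu=a_{\max}/\min|a_{ij}|$ and
$$\theta=\frac{\gamma^2\sigma_{\min}^2(\mb S)}{n\|\mb S\|_\fro^2},\qquad K=\frac{\mu^3\sqrt m\,a_{\max}}{(1-\gamma)\|\mb S\|_\fro}.$$
If $|\gamma|^NK\le\theta/8$, then the iterates of Algorithm {\rm2} satisfy
$$\E[\|\mb x^k-\A^\dag\mb b\|_2^2]\le C\left(1-\frac\theta4\right)^{2k}\|\mb x^0-\A^\dag\mb b\|_2^2,$$
where $C$ depends only on $\A$.
\end{theorem}

\begin{proof}
Use the coordinates $(\mb z,\mb y)$ of Lemma \ref{lift}, with $\mb y$ indexed by $3,\ldots,n$. Then $r_i=a_{i1}z_1+a_{i2}z_2+\mb S_{i,:}\mb y$ for $i\ge3$. Every iteration starts with $r_1=0$, that is, with $\mb z=(-a_{12},a_{11})^\tp r_2/\det\B$.

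The step $(i,h)$ sets $z_h=-(\mb S_{i,:}\mb y+\eta)/a_{ih}$, where
$$\eta=a_{i,3-h}z_{3-h},\qquad|\eta|\le\mu^2|r_2|/(1-\gamma).$$
The step $(1,3-h)$ makes the first residual zero and the second equal to $(-1)^hz_h\det\B/a_{1,3-h}$. Following the remaining steps, we find that the iteration changes only entry $j$ of $\mb y$, and that
\begin{equation}\label{recur}
y_j^+-y_j=-t_{ij}(\mb S_{i,:}\mb y+\eta),\qquad r_2^+=-\gamma^N\frac{a_{21}a_{1j}}{a_{11}}(y_j^+-y_j).
\end{equation}

Let $\mb d=t_{ij}(\mb S_{i,:}\mb y)\I_{:,j}$. We have $\pi_{ij}t_{ij}=s_{ij}/Z$, $\pi_{ij}t_{ij}^2\le1/(nZ)$ and $n\|\mb S\|_\fro^2\le Z\le n\|\mb S\|_\fro^2/\gamma^2$. Conditionally on the current iterate, it follows that
$$\E[\mb d]=\frac{\mb S^\tp\mb S\mb y}{Z},\qquad\E[\|\mb d\|_2^2]\le\frac{\|\mb S\mb y\|_2^2}{Z}\le\|\mb y\|_2^2,\qquad\E[t_{ij}^2]\le\frac{m}{\|\mb S\|_\fro^2}.$$
As in the analysis of DSGS \cite{rhrl}, expanding the square gives
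$$\E[\|\mb y-\mb d\|_2^2]\le\|\mb y\|_2^2-\|\mb S\mb y\|_2^2/Z\le(1-\theta)\|\mb y\|_2^2.$$

After $k$ iterations, put
$$U_k=\E[\|\mb y\|_2^2]^{1/2},\qquad V_k=\frac{\mu^2\sqrt m}{(1-\gamma)\|\mb S\|_\fro}\,\E[r_2^2]^{1/2},$$
where $k=0$ refers to the state after the initial step. By (\ref{recur}) and Minkowski's inequality,
$$U_k\le(1-\theta/2)U_{k-1}+V_{k-1},\qquad V_k\le|\gamma|^NK(U_{k-1}+V_{k-1}).$$
Since $|\gamma|^NK\le\theta/8$ and $\theta\le1$, we obtain
$$U_k+2V_k\le(1-\theta/4)(U_{k-1}+2V_{k-1}).$$
When $r_1=0$, the error is a fixed linear function of $(\mb y,r_2)$. Also, $U_0+2V_0$ is at most a constant depending on $\A$ times $\|\mb x^0-\A^\dag\mb b\|_2$. This proves the bound.
\end{proof}

\begin{remark}
We have $\sigma_{\min}(\mb S)\ge\sigma_{\min}(\A)$, because $\|\mb S\mb y\|_2=\|\A\e\|_2$ when $\mb z=\mb 0$. Let $\A$ be an $n\times n$ standard Gaussian matrix. With probability tending to one, we can choose $\B$ with $-3/4\le\gamma\le-1/2$ and entries of modulus in $[1/2,2]$, we have $\|\mb S\|_\fro=O(\|\A\|_\fro)$, and all of $|a_{ij}|$, $|s_{ij}|$ and $\sigma_{\min}(\A)$ lie between two fixed powers of $n$. An iteration then needs only $O(\log n)$ steps, and $\theta$ is at least a constant times the rate $\sigma_{\min}^2(\A)/(n\|\A\|_\fro^2)$ of {\rm DSGS} in {\rm\cite[Theorem 1]{rhrl}}. So for the matrices of Remark {\rm\ref{gauss}}, removing the step size costs only a logarithmic factor in the rate.
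\end{remark}

\section{Concluding remarks}

We have determined the real nonsingular systems that can be solved by unrelaxed Gauss--Seidel steps with free pairing. We have also shown that three unknowns per step are necessary and sufficient to solve all consistent systems. The results hold in exact arithmetic, and the orders of Section 2 may be very long. Bounding their length for sparse matrices, and extending the width-one criterion to rectangular or singular sign matrices, are not settled here.

\end{document}
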